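# Surface Tension, Min-Max Width and the Running Time of Perfect Simulation for Penetrable Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penetrable spheres mixture can be sampled exactly by combining a two-component Gibbs sampler with Coupling from the Past [12] or with Fill's interruptible algorithm [18]. We study both algorithms for the symmetric mixture of intensity $\beta$ in a window $LW$, where $W\subset\mathbb R^d$, $d\ge2$, is a bounded connected Lipschitz domain and $L\to\infty$. For every $\beta$ we show that the expected number of Gibbs sweeps is at most
$$\exp\{(\tau(\beta)\,\omega(W)+o(1))L^{d-1}\}.$$
Here $\tau$ is the surface tension and $\omega(W)$ is the Almgren–Pitts min-max width of $W$. We prove the matching lower bound whenever the model has at most two ergodic Gibbs measures. This condition holds, with $\tau>0$, for all sufficiently large $\beta$. The same statements hold for the mixing time and the relaxation time of the Gibbs sampler.

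**Keywords:** Perfect Simulation, Fill's Algorithm, Coupling from the Past, Widom–Rowlinson Model, Relaxation Time, Surface Tension, Min-Max Width, Submodularity.

**AMS subject classifications:** Primary 60J05, 60K35; Secondary 60G55, 65C05, 49Q20.

## 1 Perfect Simulation and Phase Transition

A perfect simulation algorithm decides for itself when to stop. Its user needs no convergence diagnostics, but would still like to know how long the wait will be.

For the penetrable spheres mixture of Widom and Rowlinson [20], Häggström et al. [12] gave an algorithm based on Coupling from the Past (CFTP) [15]. Thönnes [18] gave one based on the rejection scheme of Fill [11]. As no bounds on the running time were available, she compared the two by simulation and found them about equally efficient. She also noticed that one type of point begins to dominate the samples at high intensity. This is the phase transition established in [16, 8].

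We determine the price of this transition. For the symmetric model in dimension $d\ge2$, at every intensity with at most two ergodic phases, the logarithm of either running time in $LW$ is $(\tau\,\omega(W)+o(1))L^{d-1}$. The upper bound holds at every intensity. The width $\omega(W)$ is the smallest area with which a moving hypersurface can sweep across the whole of $W$.

The closest earlier results concern Glauber dynamics for the Ising model. Thomas [17] proved a lower bound $e^{cL^{d-1}}$ on the relaxation time in cubes at low temperature. For planar squares with free boundary, Martinelli [14] and Cesi et al. [7] showed that the constant is the surface tension. Wouts [21] used a min-max of surface energy to obtain lower bounds for the dilute model, and Bodineau et al. [4] proved upper bounds for nucleation in a small field. We know of no earlier matching bounds for the free-boundary relaxation time when $d\ge3$, or in general domains, either for the Ising model or in the continuum.

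Our upper bound refines the canonical paths of [13, 2]. We exchange the two types behind a moving surface and resample a seam along it. A correlation inequality shows that this costs no more than the surface tension, whatever the configuration beside the seam. The lower bound uses a large deviation estimate of the kind familiar from the Wulff construction [3, 6], which we derive directly from submodularity.

Section 2 introduces the model and states the theorem. Section 3 reduces the running times to a relaxation time. Sections 4 and 5 treat surface tension and width. The upper bound is proved in section 6 and the lower bound in sections 7 and 8. Section 9 deals with large intensities.

## 2 The Penetrable Spheres Mixture Model

By rescaling we take the interaction radius to be 1. Let $G$ be the closed unit ball and let $\oplus$ denote Minkowski addition. Unless stated otherwise, constants $C$ depend only on $d$ and $\beta$.

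For bounded Borel sets $U,V$, let $X,Y$ be independent Poisson processes of intensity $\beta$ on $U$ and $V$. Let $\pi_{U,V}$ be their joint law given $d(X,Y)>1$, and put
$$Z(U,V)=e^{\beta(|U|+|V|)}\,\mathbb P\big(d(X,Y)>1\big).$$
The target distribution is $\pi=\pi_{D,D}$, where $D=LW$. We write configurations as $\sigma=(x,y)$ and set $\bar\sigma=(y,x)$. As in [12], $(x,y)\preceq(x',y')$ means $x\subseteq x'$ and $y\supseteq y'$. We use three standard facts.

**(M1)** Given the configuration $(x,y)$ outside a set $S$, the configuration in $S$ has law $\pi_{U',V'}$, where $U'=(U\cap S)\setminus(y\oplus G)$ and $V'=(V\cap S)\setminus(x\oplus G)$. Both $Z$ and $\pi_{U,V}$ factorise over sets at distance at least 1.

**(M2)** For $S\subseteq V$ we have $Z(U,V\setminus S)/Z(U,V)=\pi_{U,V}(y\cap S=\emptyset)\ge e^{-\beta|S|}$, and likewise for $x$. Hence
$$|\log Z(U,V)-\log Z(U',V')|\le\beta\big(|U\triangle U'|+|V\triangle V'|\big).$$

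**(M3)** The measure $\pi_{U,V}$ is stochastically increasing in $U$ and decreasing in $V$. This follows from the monotone transition rule of [12].

Let $\mu_V^+$ be $\pi_{V\oplus G,V}$, completed by an independent Poisson process of $X$-points outside $V\oplus G$. As $V\uparrow\mathbb R^d$ it decreases to the maximal Gibbs measure $\mu^+$, which is ergodic and invariant under Euclidean motions; see [8, 10]. Its image under $\sigma\mapsto\bar\sigma$ is the minimal Gibbs measure $\mu^-$.

**Definition 2.1** *We call $\beta$ regular if every translation invariant Gibbs measure is a convex combination of $\mu^+$ and $\mu^-$.*

**Definition 2.2** *For $b\ge1$ and $h\ge3$ let $S=[0,b]^{d-1}\times[0,h]$. Let $M$ and $N$ be its top and bottom layers of thickness 1. Set*
$$T(b,h)=\log\frac{Z(S,\,S\setminus(M\cup N))}{Z(S\setminus N,\,S\setminus M)},\qquad \tau_h=\lim_{b\to\infty}\frac{T(b,h)}{b^{d-1}}.$$
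*The surface tension is $\tau=\inf_{h\ge3}\tau_h$.*

The limit exists by Lemma 4.2. Write $\operatorname{Per}(A)$ for the perimeter of $A$ inside the open set $W$, so that area lying on $\partial W$ is not counted.

**Definition 2.3** *The width of $W$ is*
$$\omega(W)=\inf_{(A_t)}\ \sup_{0\le t\le1}\operatorname{Per}(A_t),$$
*where the infimum is over $L^1$-continuous families of subsets of $W$ with $A_0=\emptyset$ and $A_1=W$.*

A *sweep* of the Gibbs sampler replaces $y$ by a Poisson process on $D\setminus(x\oplus G)$, and then $x$ by a Poisson process on $D\setminus(y\oplus G)$. Both perfect samplers try runs of $1,2,4,\dots$ sweeps until one succeeds. Let $N^{\rm Fill}$ and $N^{\rm CFTP}$ be the sums of the run lengths used by the algorithms of [18] and [12].

**Theorem 2.4** *Let $d\ge2$ and let $W\subset\mathbb R^d$ be bounded, open and connected, with Lipschitz boundary. For the symmetric mixture in $LW$, let $t_L$ be any one of $\mathbb EN^{\rm Fill}$, $\mathbb EN^{\rm CFTP}$, the mixing time of the Gibbs sampler, and its relaxation time.*

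*(a) For every $\beta>0$,*
$$\limsup_{L\to\infty}L^{1-d}\log t_L\le\tau\,\omega(W).$$

*(b) If $\beta$ is regular, then*
$$\lim_{L\to\infty}L^{1-d}\log t_L=\tau\,\omega(W).$$
*In this case $L^{1-d}\log N^{\rm Fill}$ and $L^{1-d}\log N^{\rm CFTP}$ converge to the same limit in probability.*

*(c) There is $\beta_0(d)<\infty$ such that every $\beta\ge\beta_0(d)$ is regular and has $\tau>0$.*

The relative isoperimetric inequality gives $\omega(W)>0$. The unit cube has width 1, and the width of a ball is the area of its equatorial section. For a convex polygon, $\omega(W)$ is the breadth of the narrowest strip containing it [9, Theorem 1.6]. Thus an equilateral triangle of side 1 has width $0.866\ldots$, although a circular arc of length $0.673\ldots$ bisects it. In general, therefore, the bottleneck is not the event that the two types share the window equally.

## 3 Running Times and the Relaxation Time

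Let $K(x,\cdot)$ be the law of a Poisson process of intensity $\beta$ on $D\setminus(x\oplus G)$. This kernel reverses the inclusion order. It is self-adjoint on $L^2(\pi_1)$, where $\pi_1$ is the common marginal of $\pi$. One sweep acts on $x$ as $K^2$.

Let $\lambda<1$ be the norm of $K^2$ on functions of mean zero, and put $t_{\rm rel}=1/(1-\lambda)$. Let $m_N$ be the worst-case total variation distance from $\pi$ after $N$ sweeps. The mixing time is the first $N\ge1$ with $m_N\le1/4$.

By sections 8 and 9 of [18], a run of length $N$ of Fill's algorithm is rejected with probability
$$\operatorname{sep}(N)=1-\frac{K^{2N-1}(\emptyset,\{\emptyset\})}{\pi_1(\emptyset)}=-\langle\chi,K^{2N-1}\chi\rangle,\qquad \chi=\frac{1_{\{\emptyset\}}}{\pi_1(\emptyset)}-1.\tag{1}$$
Note that $\|\chi\|^2\le e^{\beta|D|}$.

**Lemma 3.1** *We have $\operatorname{sep}(N)\ge\lambda^N$ and*
$$t_{\rm rel}/8\le t_L\le C(1+|D|)\,t_{\rm rel}.$$
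*Each of $N^{\rm Fill}$ and $N^{\rm CFTP}$ is at most $n$ with probability at most $2n/t_{\rm rel}$.*

**Proof:** After $N$ sweeps, the $x$-components of the lowest and highest paths have laws $K^{2N}(\emptyset,\cdot)$ and $K^{2N-1}(\emptyset,\cdot)$. The latter has density $K^{2N-1}(x,\{\emptyset\})/\pi_1(\emptyset)$, which is increasing in $x$. So both laws are at least $(1-\operatorname{sep}(N))\pi_1$.

Let $c_N$ be the probability that the two paths have not coalesced, and let $\theta$ be any of $\operatorname{sep}(N)$, $c_N$ and $2m_N$. If $g$ is bounded and increasing, then $K^{2N}g$ is increasing, and its oscillation is at most $\theta$ times that of $g$. Iteration gives $\|K^{2Nj}g-\pi_1g\|=O(\theta^j)$. Such functions span a dense subspace, so the spectral theorem yields
$$\theta\ge\lambda^N\ge1-N/t_{\rm rel}.$$
Summing over $N=1,2,4,\dots\le n$ gives the last assertion, and the lower bounds on $t_L$ follow.

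Conversely, (1) gives $\operatorname{sep}(N)\le\|\chi\|^2\lambda^{N-1/2}$. Let $n(x)$ be the number of points of $x$, so that $\|n\|\le1+\beta|D|$. Comparing its expectations along the two ordered paths after $N-1\ge1$ sweeps gives
$$m_N\le c_N\le2\|\chi\|\,\|n\|\,\lambda^{N-3/2}.$$
All three quantities are thus at most $e^{-N/(2t_{\rm rel})}$ once $N\ge C(1+|D|)t_{\rm rel}$. This gives the upper bounds. □

By this lemma and Markov's inequality, it suffices to prove (a) and (b) for $t_{\rm rel}$. For $f\in L^2(\pi)$ put
$$\mathcal E(f)=\mathbb E\operatorname{Var}(f\mid x)+\mathbb E\operatorname{Var}(f\mid y).$$
Call $f$ *odd* if $f(\bar\sigma)=-f(\sigma)$. Formula (1) shows that odd functions control the whole spectrum.

**Lemma 3.2** *If $\Gamma\ge1$ and $\|f\|^2\le\Gamma\,\mathcal E(f)$ for all odd $f$, then $t_{\rm rel}\le\Gamma$.*

**Proof:** For $f=g(x)-g(y)$ the assumption reads
$$\langle g,(1-K)g\rangle\le\Gamma\langle g,(1-K^2)g\rangle.$$
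So the spectrum of $K$ lies in $[-1+1/\Gamma,1]$. Only its negative part contributes positively to (1). Hence
$$\lambda^N\le\operatorname{sep}(N)\le\|\chi\|^2(1-1/\Gamma)^{2N-1}.$$
Now let $N\to\infty$. □

## 4 Walls and Surface Tension

A *state* on a set $M$ is a pair $\alpha=(\alpha_1,\alpha_2)$ of subsets of $M$, on which $X$-points and $Y$-points respectively are allowed. States are ordered and flipped like configurations. The extreme states are $+=(M,\emptyset)$ and $-=(\emptyset,M)$.

Let $M,N$ be disjoint subsets of a bounded set $S$, and fix a state on the rest of $S$. Let $\Phi(\alpha,\gamma)$ be the value of $\log Z$ when $M$ and $N$ carry the states $\alpha$ and $\gamma$.

**Lemma 4.1** *(i) If $\alpha\preceq\alpha'$, then $\Phi(\alpha',\gamma)-\Phi(\alpha,\gamma)$ is increasing in $\gamma$.*

*(ii) If both types are allowed throughout $S\setminus(M\cup N)$, then for all $\alpha$ and $\gamma$*
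$$|\Phi(\alpha,\gamma)-\Phi(\bar\alpha,\gamma)|\le\Phi(+,+)-\Phi(+,-).$$

**Proof:** (i) Consider the measure with state $(\alpha_1',\alpha_2)$ on $M$ and state $\gamma$ on $N$. By (M2), the difference equals
$$\log\mathbb P(y\text{ misses }\alpha_2\setminus\alpha_2')-\log\mathbb P(x\text{ misses }\alpha_1'\setminus\alpha_1).$$
This is increasing in $\gamma$ by (M3).

(ii) Put $\delta(\alpha)=\Phi(\alpha,\gamma)-\Phi(\alpha,\bar\gamma)$ and $\delta_+(\alpha)=\Phi(\alpha,+)-\Phi(\alpha,-)$. For $\alpha\preceq\alpha'$, part (i) gives
$$|\delta(\alpha')-\delta(\alpha)|\le\delta_+(\alpha')-\delta_+(\alpha).$$
Pass from $\alpha$ to $\bar\alpha$ once through $-$ and once through $+$, and average the two resulting bounds. We obtain
$$|\delta(\alpha)-\delta(\bar\alpha)|\le\delta_+(+)-\delta_+(-).$$
Since $\Phi(\bar\alpha,\bar\gamma)=\Phi(\alpha,\gamma)$, each side is twice the corresponding side of the claim. □

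Next let $\Omega\subseteq S$ be a *wall*, and allow both types on $S\setminus\Omega$. For $A\subseteq\Omega$, let $\kappa(A)$ be the decrease in $\log Z$ when the state $+$ on $\Omega$ is changed to $-$ on $A$. By symmetry $\kappa(A)=\kappa(\Omega\setminus A)$. Lemma 4.1(i), applied to $A\setminus B$ and $B\setminus A$, gives
$$\kappa(A)+\kappa(B)\ge\kappa(A\cap B)+\kappa(A\cup B).\tag{2}$$
Taking $B=\Omega\setminus A$ shows that $\kappa\ge0$. Replacing $B$ by its complement in (2) shows that
$$\kappa(A)+\kappa(B)\ge\kappa(A\setminus B)+\kappa(B\setminus A).\tag{3}$$

In the slab of Definition 2.2, take $\Omega=M\cup N$. For $A,B\subseteq[0,b]^{d-1}$, write $\kappa(A,B)$ for the cost of putting $-$ on the part of the bottom layer over $A$ and the part of the top layer over $B$. Thus $T(b,h)=\kappa([0,b]^{d-1},\emptyset)$, which lies in $[0,2\beta b^{d-1}]$.

**Lemma 4.2** *The limit $\tau_h$ exists, and $|T(b,h)-\tau_hb^{d-1}|\le Chb^{d-2}$.*

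**Proof:** A slab of side $b'$ contains $\lfloor b'/(b+1)\rfloor^{d-1}$ slabs of side $b$ at mutual distance at least 1. Delete the remainder and apply (M1) and (M2). As $b'\to\infty$, every limit point of $T(b',h)/b'^{\,d-1}$ lies within $Ch/b$ of $T(b,h)/b^{d-1}$. Both claims follow. □

**Lemma 4.3** *Let $b\ge3$, and divide $[0,b]^{d-1}$ into congruent cubes, called tiles. If $A,J,B$ are unions of tiles, then*
$$\kappa(A,J)+\kappa(J,B)\ge\tau|A\triangle B|-Chb^{d-2}.$$

**Proof:** By reflection $\kappa(A,J)=\kappa(J,A)$. By (3), the left side is therefore at least $\kappa(\emptyset,A\setminus B)+\kappa(\emptyset,B\setminus A)$. So it suffices to prove
$$\kappa(\emptyset,B)\ge\tau|B|-Chb^{d-2}.$$

Identify opposite lateral faces of the slab. By (M2) this changes $\kappa$ by at most $Chb^{d-2}$, and (2) holds with the same proof. Number the tiles, and let $\delta_j$ be the increment of $\kappa(\emptyset,\cdot)$ when tile $j$ is added to the tiles $1,\dots,j-1$. Then (2) gives $\kappa(\emptyset,B)\ge\sum_{j\in B}\delta_j$.

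Average this inequality over all translates of $B$ by whole tiles. The left side does not change, and the right side becomes $|B|b^{1-d}\sum_j\delta_j$. Finally $\sum_j\delta_j\ge T(b,h)-Chb^{d-2}$, and Lemma 4.2 applies. □

## 5 The Width of the Window

A *$\delta$-chain at level $p$* is a sequence $\emptyset=A_0,\dots,A_n=W$ of subsets of $W$ with $\operatorname{Per}(A_i)\le p$ and $|A_i\triangle A_{i-1}|\le\delta$. If $p>\omega(W)$, such chains exist for every $\delta>0$.

A *polyhedron* is a finite union $P$ of compact $d$-dimensional polytopes such that $\partial P\cap\partial W$ has zero area. Any set of finite perimeter in $W$ can be approximated by polyhedra in $L^1(W)$, with an arbitrarily small excess of perimeter. To see this, extend its indicator to a $BV$ function with no variation on $\partial W$, approximate by piecewise affine functions and use the coarea formula; see [1, Chapter 3].

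**Lemma 5.1** *Suppose that $\delta$-chains at level $p$ exist for every $\delta>0$. Then for each $\eta>0$ there are polyhedra $P_0,\dots,P_m$ such that*

1. *$P_0=\emptyset$, and the interior of $P_m$ contains $\overline W$;*
2. *$\operatorname{Per}(P_j)\le p+\eta$ for all $j$;*
3. *$P_{j-1}$ and $P_j$ agree outside a cube of side $\eta$.*

*Moreover $\omega(W)\le p$.*

**Proof:** Take a chain with $\delta=\eta^2/(6d)$. Replace its members by polyhedra within $L^1(W)$-distance $\delta$ and of perimeter at most $p+\eta/2$, using $\emptyset$ and a large cube at the two ends.

Let $P,P'$ be consecutive polyhedra. By averaging, some translate of the grid of hyperplanes of mesh $\eta$ meets $(P\triangle P')\cap W$ in area at most $3d\delta/\eta=\eta/2$. We may also require that it meets $\partial P\cup\partial P'\cup\partial W$ in zero area.

Change $P$ into $P'$ one grid cube at a time, beginning with the cubes inside which $P'$ has the smaller perimeter. The total perimeter inside the open cubes first decreases and then increases, so it never exceeds $p+\eta/2$. The grid contributes at most $\eta/2$. This gives the polyhedra $P_j$.

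To pass continuously from $P_{j-1}$ to $P_j$, empty the relevant cube behind a moving hyperplane and then refill it in the same way. This adds at most $2d\eta^{d-1}$ to the perimeter. Letting $\eta\to0$ gives $\omega(W)\le p$. □

The sweepouts constructed here have no concentration of mass, so Definition 2.3 agrees with the first width in [9].

## 6 The Upper Bound

We begin with a crude estimate, which is a continuum version of the cut-width bound in [2].

**Lemma 6.1** *For every cube $B$ of side $b\ge1$ and every $f\in L^2(\pi)$,*
$$\mathbb E\operatorname{Var}(f\mid\sigma\text{ outside }B)\le e^{Cb^{d-1}}\mathcal E(f).$$

**Proof:** For a set $c$ of volume at most 1, let $\nabla_cf(\sigma)$ be the change in $f$ when all points in $c$ are deleted. Starting from $\sigma\sim\pi$, resample first $x$ and then $y$ inside $c$. The mean square change in $f$ is at most $4\mathcal E(f)$. Given $\sigma$, this operation empties $c$ with probability at least $e^{-2\beta}$. Hence
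$$\|\nabla_cf\|^2\le4e^{2\beta}\mathcal E(f).\tag{4}$$

Cut $B$ into cells $c_1,\dots,c_n$ by a unit grid, ordered lexicographically. For some $r\le Cb^{d-1}$, cells whose indices differ by more than $r$ are at distance at least 1. Condition on the outside of $B$, and let $\sigma,\sigma'$ be independent samples from the conditional law. For $j-i\in\{r+1,r+2\}$, let $\Xi_{i,j}$ equal $\sigma$ on the cells up to $c_i$, equal $\sigma'$ on the cells from $c_j$ onwards, and be empty in between.

By (M2), each of the two parts of $\Xi_{i,j}$ has density at most $e^{2\beta(r+1)}$ with respect to its law given that the gap is empty. Given an empty gap the two sides are independent, and the gap is empty with probability at least $e^{-2\beta(r+1)}$. So $\Xi_{i,j}$ has density at most $e^{6\beta(r+1)}$ with respect to the conditional law.

Increasing $j$ and $i$ alternately leads from $\sigma'$ to $\sigma$ in $2(n+r)$ steps. Each step changes $f$ by $\pm\nabla_cf$ evaluated at some $\Xi_{i,j}$. The Cauchy–Schwarz inequality and (4) finish the proof. □

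Fix $h\ge3$. A polyhedron $P$ divides $D$ into a *seam*, an inside and an outside:
$$S=\{z\in D:d(z,L\partial P)\le h/2\},\qquad I=(D\cap LP)\setminus S,\qquad O=D\setminus(LP\cup S).$$

**Lemma 6.2** *Let $\sigma\sim\pi$. With respect to the law of $(\sigma|_I,\sigma|_O)$, the law of $(\bar\sigma|_I,\sigma|_O)$ has density at most*
$$\exp\{(\tau_h\operatorname{Per}(P)+o(1))L^{d-1}\}.$$

**Proof:** Let $M$ and $N$ consist of the points of $S$ at distance at least $h/2-1$ from $L\partial P$, inside and outside $LP$ respectively. By (M1), the configurations on $I$ and $O$ induce states $\alpha$ on $M$ and $\gamma$ on $N$. Their joint law is proportional to $e^{\Phi(\alpha,\gamma)}\,\pi_{I,I}\otimes\pi_{O,O}$.

Exchanging the types on $I$ preserves $\pi_{I,I}$ and turns $\alpha$ into $\bar\alpha$. By Lemma 4.1(ii), the density in question is at most $\exp\{\Phi(+,+)-\Phi(+,-)\}$.

Cover $\partial P\cap W$, up to area $\varepsilon$, by finitely many disjoint closed $(d-1)$-cubes of sides $r_i$, each lying in $W$ and in the interior of a facet. For large $L$, the parts of $S$ over these cubes are well separated slabs of side $Lr_i$ and height $h$. The rest of $S$ has volume at most $(h\varepsilon+o(1))L^{d-1}$. Deleting it gives
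$$\Phi(+,+)-\Phi(+,-)\le\sum_iT(Lr_i,h)+(Ch\varepsilon+o(1))L^{d-1}.$$
Apply Lemma 4.2 and let $\varepsilon\to0$. □

**Proof of Theorem 2.4(a):** Fix $p>\omega(W)$ and $\eta>0$. Take the polyhedra $P_j$ of Lemma 5.1, with their decompositions $S_j,I_j,O_j$.

Let $B_j$ be a cube of side between $2\eta$ and $3\eta$, concentric with the cube in which $P_{j-1}$ and $P_j$ differ. Choose it so that none of its faces lies in the hyperplane of a facet of any $P_i$. Put $R=\bigcup_j(L\partial B_j)\oplus G$. Then $|S_j\cap R|=O(L^{d-2})$ for all $j$.

Given $\sigma\sim\pi$, construct $\Xi_j$ as follows:

1. use $\bar\sigma$ on $I_j$ and $\sigma$ on $O_j$;
2. leave $S_j\cap R$ empty;
3. sample $S_j\setminus R$ from its conditional law under $\pi$.

Thus $\Xi_0=\sigma$, and $\Xi_m=\bar\sigma$ for large $L$. By Lemma 6.2 and (M2), the law of each $\Xi_j$ has density at most
$$\Theta=\exp\{(\tau_h(p+\eta)+o(1))L^{d-1}\}$$
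with respect to $\pi$.

For large $L$, the decompositions with indices $j-1$ and $j$ agree outside $LB_j$. The part of the seam sampled outside $LB_j$ is at distance greater than 1 from $LB_j$. Consequently, given $\sigma$, the configurations $\Xi_{j-1}$ and $\Xi_j$ have the same law outside $LB_j$.

Let $f$ be odd. Put $F_j=\mathbb E[f(\Xi_j)\mid\sigma]$ and $f_j=\mathbb E_\pi[f\mid\sigma\text{ outside }LB_j]$. By the preceding paragraph,
$$F_j-F_{j-1}=\mathbb E[(f-f_j)(\Xi_j)\mid\sigma]-\mathbb E[(f-f_j)(\Xi_{j-1})\mid\sigma].$$
Hence $\|F_j-F_{j-1}\|\le2\Theta^{1/2}\|f-f_j\|$. Since $F_0-F_m=2f$, Lemma 6.1 gives
$$\|f\|^2\le m^2\,\Theta\,e^{C(\eta L)^{d-1}}\mathcal E(f).$$
The number $m$ does not depend on $L$. Lemma 3.2 therefore yields
$$\limsup_{L\to\infty}L^{1-d}\log t_{\rm rel}\le\tau_h(p+\eta)+C\eta^{d-1}.$$
Let $\eta\to0$ and $p\downarrow\omega(W)$, and take the infimum over $h$. □

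## 7 The Cost of a Phase Profile

Throughout this section $\beta$ is regular. We consider, along a sequence $L\to\infty$, events $E_L$ with
$$\pi(E_L)\ge\exp\{-(s+o(1))L^{d-1}\}\tag{5}$$
for some $s<\infty$, and we write $\nu_L=\pi(\cdot\mid E_L)$.

**Lemma 7.1** *Let $\varphi$ be a bounded measurable function of the configuration in a bounded set. Let $w$ be a bounded probability density with compact support in $W$. Then*
$$\limsup_{L\to\infty}\int w(z)\,\nu_L\big[\varphi(\sigma-Lz)\big]\,dz\le\max(\mu^+\varphi,\ \mu^-\varphi).$$

**Proof:** Let $\bar\nu_L$ be the law of $\sigma-Lz$, where $z\sim w$. Fix cubes $\Lambda,\Lambda'$ with $\Lambda\oplus G\subset\Lambda'$. Tile space by translates of $\Lambda'$ and keep those inside $D$. Under $\pi$, the corresponding translates of $\Lambda$ are independent given their complement. Their conditional relative entropies under $\nu_L$ therefore sum to at most $-\log\pi(E_L)=O(L^{d-1})$.

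The number of translates is of order $L^d$. Average over the position of the tiling and apply Pinsker's inequality. It follows that resampling $\Lambda$ according to (M1) changes $\bar\nu_L$ on $\Lambda'$ by $o(1)$ in total variation.

After resampling, the law on $\Lambda$ has density at most $e^{2\beta|\Lambda|}$ with respect to the Poisson law. Hence every subsequence of $\bar\nu_L$ has a further subsequence converging on all bounded local functions, and the limit is a Gibbs measure. The limit is translation invariant, because $\|w(\cdot+v/L)-w\|_1\to0$ for every $v$. Regularity gives the result. □

We next compute the cost of inserting a small piece of wall into a pure phase. For $H\ge4$ put $k=H^2$. Let $\Omega_0\subset Q\subset Q'$ be the boxes $[-k/2,k/2]^{d-1}\times[-a,a]$ with $a=1$, $H$ and $2H$ respectively.

Let $g^+(\sigma)$ be the conditional probability of $\{y\cap\Omega_0=\emptyset\}$ given $\sigma$ outside $Q$. Put
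$$g^-(\sigma)=g^+(\bar\sigma),\qquad q=\mu^+_{Q'}(y\cap\Omega_0=\emptyset).$$
Note that $0\le-\log g^\pm\le2\beta k^{d-1}$. From now on $\varepsilon_H$ denotes quantities that depend only on $H,d,\beta$ and tend to 0 as $H\to\infty$.

**Lemma 7.2** $\ \mu^+(-\log g^+)=\mu^-(-\log g^-)\le-\log q+\varepsilon_Hk^{d-1}$.

**Proof:** Conditioning $\mu^+_{Q'}$ on $y\cap\Omega_0=\emptyset$ gives $\mu_V^+$, where $V=Q'\setminus\Omega_0$. Therefore $\mu_V^+(1/g^+)=1/q$, and Jensen's inequality gives $\mu_V^+(-\log g^+)\le-\log q$.

Couple $\mu^+\preceq\mu_V^+$ monotonically. By (M2), the two values of $\log g^+$ differ by at most $C$ times the number of discrepant points in the shell $(Q\oplus G)\setminus Q$. The intensity of these points is the sum of the two differences of intensities, so it is at most $2\beta$.

Wherever a type is allowed, its intensity at $z$ is $\beta$ times the probability that the other type misses $z+G$. If the ball $B$ of radius $H-1$ about $z$ lies in $V$, then $\mu^+\preceq\mu_V^+\preceq\mu_B^+$. At such $z$ the intensity of discrepancies is thus at most $\varepsilon_H$. The other points of the shell have volume at most $CHk^{d-2}=Ck^{d-1}/H$. □

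Let $a^\pm=\mu^\pm(0\in x\oplus G)$. Under $\mu^\pm$ the intensities of $y$ and $x$ are $\beta(1-a^\pm)$ and $\beta(1-a^\mp)$. Since $\mu^-\preceq\mu^+$, it follows that $a^+>a^-$ whenever $\mu^+\ne\mu^-$. In that case set
$$v_\sigma(z)=\frac{1\{z\in x\oplus G\}-a^-}{a^+-a^-}.$$
Define the *label* $\ell_H(z)$ to be 1 if the average of $v_\sigma$ over $Lz+HG$ exceeds $1/2$, and 0 otherwise. By the ergodic theorem, this average tends in probability to 1 under $\mu^+$ and to 0 under $\mu^-$ as $H\to\infty$. The same is true of the average of $1-v_{\bar\sigma}$.

**Lemma 7.3** *Suppose $\mu^+\ne\mu^-$. Consider finitely many boxes $B_i+[0,t_i]e_i$, where $B_i$ is a $(d-1)$-cube of side $r_i$ orthogonal to the unit vector $e_i$. Shift them by random vectors $\xi_i$, each having a bounded density. Assume that the shifted boxes lie in $W$ and stay a fixed positive distance from each other and from $\partial W$. Put*
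$$J_L=\sum_i\mathbb E_\xi\int_{B_i}\nu_L\big|\ell_H(z+\xi_i+t_ie_i)-\ell_H(z+\xi_i)\big|\,dz.$$
*Then*
$$\tau\limsup_{L\to\infty}J_L\le s+C\sum_it_ir_i^{d-2}+\varepsilon_H\sum_ir_i^{d-1}.$$

**Proof:** Fix the shifts and dilate the boxes by $L$. Trim each base by a bounded amount so that it is a union of tiles of side $k+2$. Over it place three plates of thickness 2, centred at heights $0$, $Lt_i/2$ and $Lt_i$. At the centre of each tile of each plate put suitably rotated copies $\Omega_j\subset Q_j\subset Q_j'$ of $\Omega_0\subset Q\subset Q'$. We call the sets $\Omega_j$ *patches*. Their number $n$ satisfies $nk^{d-1}\le3L^{d-1}\sum_ir_i^{d-1}$.

For $\zeta\in\{+,-\}^n$, let $A_\zeta$ be the event that $y$ misses every patch of sign $+$ and $x$ misses every patch of sign $-$. Write $A_+$ when all signs are $+$. Let $\Psi(\zeta)$ be $\tau$ times the total area of the tiles whose signs in the bottom and top plates differ. We claim that
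$$\pi(A_\zeta)\le q^n e^{-\Psi(\zeta)+\Delta},\qquad \Delta=CL^{d-1}\sum_it_ir_i^{d-2}+Cnk^{d-2}.\tag{6}$$

Given $y$ outside $Q_j'$, the probability that $y$ misses $\Omega_j$ is at most $q$, by (M3). Hence $\pi(A_+)\le q^n$.

The ratio $\pi(A_\zeta)/\pi(A_+)$ is a ratio of two partition functions. In both of them, delete the gaps between the patches in each plate and the unit neighbourhoods of the lateral faces of the boxes. By (M2) the error is absorbed in $\Delta$.

Two remaining points at distance at most 1, on opposite sides of the middle plane of a plate, must lie in the same patch. They therefore have the same type. So each partition function splits into one exterior factor and two slab factors for each box. The exterior factor is largest when all signs are $+$, since $\kappa\ge0$. In the slabs, restore the deleted parts and extend each sign to its whole tile, with another error absorbed in $\Delta$. Lemma 4.3, applied to the two slabs of each box, now proves (6).

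Let $\zeta_j(\sigma)$ be $+$ or $-$ according as the label at the centre of patch $j$ is 1 or 0. Under $\pi$ the boxes $Q_j$ are independent given their complement. Therefore
$$
\begin{aligned}
2^nq^ne^{\Delta}&\ge\sum_\zeta e^{\Psi(\zeta)}\pi(A_\zeta)=\mathbb E_\pi\sum_\zeta e^{\Psi(\zeta)}\prod_jg_j^{\zeta_j}\\
&\ge\pi(E_L)\exp\Big\{\nu_L\Big[\Psi(\zeta(\sigma))+\sum_j\log g_j^{\zeta_j(\sigma)}\Big]\Big\}.
\end{aligned}\tag{7}
$$
In the last step we kept one term of the sum, restricted to $E_L$ and used Jensen's inequality.

Take logarithms and average over the shifts. Because the shifts have densities, sums over tile centres may be replaced by integrals, with error $o(L^{d-1})$. Thus $\Psi$ has average $(\tau J_L+o(1))L^{d-1}$.

Under either of $\mu^\pm$, a label is wrong with probability at most $\varepsilon_H$. Lemmas 7.1 and 7.2 therefore show that the average of $-\log g_j^{\zeta_j(\sigma)}$ is at most $-\log q+\varepsilon_Hk^{d-1}+o(1)$. The terms $n\log q$ cancel. Finally $n\log2+Cnk^{d-2}\le\varepsilon_Hnk^{d-1}$, and the lemma follows from (5). □

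**Corollary 7.4** *If $\mu^+=\mu^-$, then $\tau=0$.*

**Proof:** In this case Lemma 7.2 bounds the means of both $-\log g^+$ and $-\log g^-$ under the unique Gibbs measure. So the argument following (7) applies to any deterministic choice of a sign for each plate. Take one box, with opposite signs on its top and bottom plates, and let $E_L$ be the whole space. We get $\tau r^{d-1}\le Ctr^{d-2}+\varepsilon_Hr^{d-1}$. Let $t\to0$ and $H\to\infty$. □

Now assume $\tau>0$, so that $\mu^+\ne\mu^-$. Define two *profiles* on $W$ by
$$u_\sigma(z)=v_\sigma(Lz),\qquad u'_\sigma=1-u_{\bar\sigma}.$$
The first depends only on $x$ and the second only on $y$. Put
$$\rho(f,g)=\sum_{n\ge1}2^{-n}\Big|\int_W(f-g)\phi_n\Big|,$$
where $(\phi_n)$ is dense in the unit ball of $C(\overline W)$. On closed balls of $L^\infty(W)$ this metric induces weak convergence and makes them compact. Let $\mathcal K_p=\{1_A:\operatorname{Per}(A)\le p\}$, which is compact in $L^1(W)$. Call $\sigma$ *$(p,\delta)$-good* if
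$$\rho(u_\sigma,\mathcal K_p)\le\delta\quad\text{and}\quad\rho(u_\sigma,u'_\sigma)\le\delta.$$

**Proposition 7.5** *If $\beta$ is regular and $\tau>0$, then for all $p,\delta>0$*
$$\limsup_{L\to\infty}L^{1-d}\log\pi\big(\sigma\text{ is not }(p,\delta)\text{-good}\big)\le-\tau p.$$

**Proof:** Suppose not. Cover the space of pairs of profiles by finitely many balls whose radii decrease slowly, and pass to a subsequence. We obtain $s<\tau p$ and events $E_L$ satisfying (5), on which $(u_\sigma,u'_\sigma)$ converges uniformly in $\rho$ to some $(u,u')$. Moreover $u\notin\mathcal K_p$ or $u\ne u'$. We exclude both possibilities.

*Step 1: the profiles agree.* Apply Lemma 7.1 to the absolute difference between a label and the ball average that defines it. For every density $w$ as in that lemma,
$$\limsup_{L\to\infty}\nu_L\Big|\int w\,\ell_H-\int w\,u\Big|\le\varepsilon_H.\tag{8}$$
The same holds with $u'$ in place of $u$. Hence $u=u'$ and $0\le u\le1$.

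*Step 2: $u$ is an indicator.* Let $\Lambda\subset W$ be a closed cube, say $[0,r]^d$. For small $t$, apply Lemma 7.3 to the boxes of height $t$ with bases
$$[-2t,r]^{d-1}\times\{2jt\},\qquad 0\le j\le r/(2t),$$
using a common shift uniform on $[0,2t]^d$. The other coordinate directions are treated in the same way. For each coordinate vector $e$ we obtain
$$\limsup_{L\to\infty}\int_\Lambda\nu_L|\ell_H(z+te)-\ell_H(z)|\,dz\le C'(t+\varepsilon_H),\tag{9}$$
where $C'$ does not depend on $t$ or $H$. By (8), letting $H\to\infty$, we get $\int_\Lambda|u(z+te)-u(z)|\,dz\le C't$. So $u$ is locally of bounded variation.

Divide $\Lambda$ into cubes $U$ of side $t$. If $\ell_H$ has mean $m_U$ on $U$, then $|\ell_H(z)-\ell_H(z')|$ has mean $2m_U(1-m_U)$ on $U\times U$. Move from $z$ to $z'$ one coordinate at a time, and use (9) on a slightly larger cube together with Fatou's lemma. This gives
$$\limsup_{L\to\infty}\nu_L\sum_U|U|\,m_U(1-m_U)\le C''(t+\varepsilon_H).$$
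By (8), the means $u_U$ of $u$ satisfy $\sum_U|U|\,u_U(1-u_U)\le C''t$. Letting $t\to0$ shows that $u(1-u)=0$ almost everywhere. Thus $u=1_A$ for a set $A$ of locally finite perimeter in $W$.

*Step 3: the perimeter of $A$.* Let $p'<\operatorname{Per}(A)$, and let $\varepsilon>0$ be small. There are finitely many disjoint closed boxes in $W$, with base side $r_i$ and height $4\varepsilon r_i$, such that

- $\sum_ir_i^{d-1}\ge p'$;
- inside box $i$, the set $A$ differs from the upper half of the box by volume at most $\varepsilon^2r_i^d$.

Indeed, De Giorgi's blow-up theorem and the Vitali–Besicovitch covering theorem [1] provide disjoint small balls in which $A$ is arbitrarily close to a half-ball, and whose equatorial discs have total area greater than $p'$. We fill almost all of each disc with a fixed pattern of cubes, scaled to its radius.

Inside box $i$ take the concentric box of base side $(1-2\varepsilon)r_i$ and height $2\varepsilon r_i$. Let $\xi_i$ be uniform on the ball of radius $\varepsilon r_i/2$. The average of $u$ is at least $1-C\varepsilon$ over the shifted top face and at most $C\varepsilon$ over the shifted bottom face. Lemma 7.3 and (8), with $H\to\infty$, give
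$$(\tau-C\varepsilon)\sum_ir_i^{d-1}\le s.$$
Hence $\tau\operatorname{Per}(A)\le s<\tau p$. So $u=u'\in\mathcal K_p$, which is a contradiction. □

## 8 The Lower Bound

A sweep renews every point in the window, but each half of it leaves one of the two profiles unchanged. This forces the chain to follow a discrete sweepout.

**Proof of Theorem 2.4(b):** If $\tau=0$, the result follows from (a). So let $\tau>0$, and fix $0<p<\omega(W)$.

By Lemma 5.1 there is $\delta_1>0$ for which no $\delta_1$-chain at level $p$ exists. Since $\mathcal K_p$ is compact in $L^1$, we can choose $\delta>0$ such that any two of its members within $\rho$-distance $4\delta$ are within $L^1$-distance $\delta_1$. Set
$$\mathcal X=\{x:\rho(u_\sigma,1)\le\delta\},\qquad\mathcal Y=\{x:\rho(u_\sigma,0)\le\delta\}.$$

As $W$ is connected, $\mathcal K_{p'}$ lies within $\delta/3$ of $\{0,1\}$ when $p'>0$ is small. By Proposition 7.5, $\sigma$ is $(p',\delta/3)$-good with probability tending to 1. In that case one of $\sigma,\bar\sigma$ has its first component in $\mathcal X$ and the other has its first component in $\mathcal Y$. By symmetry, both $\pi_1(\mathcal X)$ and $\pi_1(\mathcal Y)$ are at least $1/2-o(1)$.

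Run the stationary sampler $x_0,y_1,x_1,\dots,y_N,x_N$. Each of the $2N$ pairs $(x_{i-1},y_i)$ and $(x_i,y_i)$ has law $\pi$. Suppose that all these pairs are $(p,\delta)$-good, that $x_0\in\mathcal Y$ and that $x_N\in\mathcal X$.

The profiles of $x_{i-1}$ and $x_i$ are then both within $\delta$ of the profile $u'$ of $y_i$. Choose $1_{A_i}\in\mathcal K_p$ within $\delta$ of the profile of $x_i$, with $A_0=\emptyset$ and $A_N=W$. Consecutive indicators are within $\rho$-distance $4\delta$. The sets $A_i$ thus form a $\delta_1$-chain at level $p$, which is impossible. Therefore
$$\tfrac14-o(1)-\lambda^N\le\mathbb P(x_0\in\mathcal Y,\ x_N\in\mathcal X)\le2N\exp\{-(\tau p-o(1))L^{d-1}\}.$$
Take $N=\lceil3t_{\rm rel}\rceil$, so that $\lambda^N\le e^{-3}$. It follows that
$$\liminf_{L\to\infty}L^{1-d}\log t_{\rm rel}\ge\tau p.$$
Let $p\uparrow\omega(W)$, and combine with (a) and Lemma 3.1. □

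## 9 Large Intensities

Part (c) follows from a Peierls argument; compare [16, 5, 8]. We include a proof for completeness. In this section $C$ depends only on $d$.

**Proof of Theorem 2.4(c):** Link two points if their distance is at most 1. Under $\pi_{S,S\setminus\Omega}$, the superposition $x\cup y$ has density proportional to $2^c$ with respect to a Poisson process of intensity $\beta$. Here $c$ counts the clusters that miss $\Omega$. Adding a point lowers $c$ by at most $C$. So a set $\Lambda\subseteq S$ is empty with probability at most $\exp(-\beta2^{-C}|\Lambda|)$.

Divide a box $S$ into a grid of blocks with sides between 3 and 6. Divide each block into a bounded number of equal cells of diameter at most $1/2$. A block is *full* if all its cells are occupied. All points in two touching full blocks belong to one cluster. Any $m$ given blocks all fail to be full with probability at most $\epsilon^m$, where $\epsilon\to0$ as $\beta\to\infty$. We call a set of blocks $*$-connected if it is connected when touching blocks are regarded as neighbours.

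*Positivity of $\tau$.* In the slab of Definition 2.2, with $\Omega=M\cup N$, the quantity $e^{-T(b,h)}$ is the probability that no cluster meets both $M$ and $N$. On this event some $*$-connected set of non-full blocks separates top from bottom [19], and so meets every column. Hence
$$e^{-T(b,h)}\le h\sum_{m\ge(b/6)^{d-1}}(C\epsilon)^m.$$
For large $\beta$ this gives $\tau_h\ge6^{1-d}\log(1/(C\epsilon))>0$, uniformly in $h$.

*Regularity.* Let $\mu$ be a translation invariant Gibbs measure, and let $\Lambda$ be a cube made of $n$ blocks of side 3. Let $N_m$ count the blocks that lie in $*$-connected components of non-full blocks of $\Lambda$ of size at least $m$. Summing over the possible families of components gives
$$\pi_{\Lambda,\Lambda}(e^{N_m})\le\exp\Big\{n\sum_{j\ge m}(Ce\epsilon)^j\Big\}.$$
By (M1) and (M2), the restriction of $\mu$ to $\Lambda$ has density at most $e^{o(n)}$ with respect to $\pi_{\Lambda,\Lambda}$. Apply Jensen's inequality and let $n\to\infty$. A given block lies in a non-full component of size at least $m$ with $\mu$-probability at most $\sum_{j\ge m}(Ce\epsilon)^j$. For large $\beta$, all these components are therefore almost surely finite.

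Adjoin to any cube the non-full components that touch it. The exterior $*$-boundary of the resulting set is connected [19] and consists of full blocks, so it carries only one type. It meets every $*$-path from the cube to infinity.

Let $\mathcal A^+$ be the event that $y$ has no infinite cluster when its points are linked at distance at most 2. Define $\mathcal A^-$ in the same way for $x$. We have shown that $\mu(\mathcal A^+\cup\mathcal A^-)=1$. Both are tail events, and conditioning on a tail event preserves the Gibbs property. By symmetry it remains to show that a Gibbs measure carried by $\mathcal A^+$ equals $\mu^+$.

For a cube $\Lambda$, let $y_\Lambda$ be the union of those clusters of $y$, at linking distance 2, that are not contained in $\Lambda$. Put $V=\Lambda\setminus(y_\Lambda\oplus2G)$. The process $y$ is an area-interaction Gibbs process [8, 10]. So, given $y_\Lambda$, the remainder $y'=y\setminus y_\Lambda$ has density proportional to $e^{-\beta|y'\oplus G|}$ with respect to the Poisson process on $V$.

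This is the law of $y$ under $\mu_V^+$, which is stochastically smaller than its law under $\mu^+$. As $\Lambda\uparrow\mathbb R^d$, the set $y'$ eventually agrees with $y$ on every bounded set. By maximality of $\mu^+$, the law of $y$ is the same as under $\mu^+$. The conditional law of $x$ given $y$ is prescribed, so the two measures coincide. □

## 10 Conclusion

At every regular intensity, and in particular at every sufficiently large one, the perfect samplers of [12] and [18] for the symmetric mixture need $\exp\{(\tau\,\omega(W)+o(1))L^{d-1}\}$ sweeps. The exponent is the product of a factor that depends only on the model and a factor that depends only on the window. When $\tau>0$, a user whose patience has a smaller exponent obtains no sample, with probability tending to one. The same holds when these algorithms are used to sample the associated area-interaction and continuum random-cluster processes. The result concerns this Gibbs sampler and does not exclude faster algorithms of a different kind.

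Two questions remain open at intermediate intensities. We expect every $\beta$ to be regular, but we have verified this only for large $\beta$; it also holds trivially whenever the Gibbs measure is unique. We have also not shown that $\mu^+\ne\mu^-$ implies $\tau>0$. Positive answers to both would show that the two algorithms take time exponential in $L^{d-1}$ exactly when the phases coexist.
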